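# The Kurchatov-Type Method on $x^2-1$ with Real Seeds: Almost Everywhere Convergence and the Size of the Black Areas

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cordero, Maimó, Torregrosa and Vassileva modified Kurchatov's divided difference to obtain an inverse-free scheme with memory for the matrix inverse. The real dynamical plane of the modified scalar scheme on $x^2-1$ has black areas, formed by the seeds that do not approach a root in $N$ iterations. We determine how these areas depend on $N$. In any bounded window containing a neighbourhood of the origin, and for any fixed tolerance in $(0,1)$, their measure is asymptotic to $3\sqrt{\beta N}\,2^{-\sqrt{2\beta N}}$, where $\beta=\log_2(3/2)$. In particular, almost every pair of real seeds converges to a root. The decay is slower than any exponential, in contrast with the Newton, secant and Kurchatov methods. We also show that uncountably many orbits oscillate forever.

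**Keywords:** methods with memory; Kurchatov-type method; dynamical plane; global convergence; birational maps

**MSC:** 65H05; 37N30

## 1. Introduction

The global behaviour of an iterative method with memory is usually assessed through its dynamical plane [1–3]. Each pair of seeds is coloured according to the root that it approaches, and is painted black if it approaches none in a prescribed number of iterations. The picture does not tell whether the black set would disappear with more iterations, or how fast.

Kurchatov's method [4] does not give an inverse-free iteration for the equation $X^{-1}-A=0$. For this reason, the authors of [1] exchanged the roles of the two iterates in its divided difference and introduced the Kurchatov-type scheme

$$x_{k+1}=x_k-\frac{f(x_k)}{f[x_k,\,2x_{k-1}-x_k]}.\tag{1}$$

For $f(x)=x^2-1$, it is the iteration of the operator

$$KT(z,x)=\Big(x,\;x+\frac{1-x^2}{2z}\Big).\tag{2}$$

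They proved that the two roots are superattracting and found no free critical points. From this they inferred that the black areas in their Figure 1 are due only to slow convergence. That inference is modelled on Fatou's theorem for one complex variable, which fails in two variables. For example, $(z,x)\mapsto(x,x^2-1+\epsilon z)$ has no critical points for $\epsilon\neq0$, yet has an attracting 2-cycle for small $\epsilon$. Hence, even almost everywhere convergence was left unproved.

In this manuscript, we ask how large the black areas are after $N$ iterations. For real seeds in a bounded window around the origin, we prove (Theorem 2) that their measure is

$$3\sqrt{\beta N}\;2^{-\sqrt{2\beta N}}\Big(1+O\Big(\frac{\log N}{\sqrt N}\Big)\Big),\qquad \beta=\log_2\tfrac32 .$$

The leading term depends neither on the window nor on the tolerance. Thus, the conclusion of [1] holds for almost every real seed. It fails for uncountably many seeds (Theorem 3).

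Scheme (1) commutes with affine changes of variable and is unchanged when $f$ is multiplied by a constant. These results therefore transfer to every real quadratic with two distinct real roots.

The classical methods behave differently. Put $\mu_k=(x_k-1)/(x_k+1)$. On $x^2-1$, Kurchatov's method coincides with Newton's and gives $\mu_{k+1}=\mu_k^2$, while the secant method gives $\mu_{k+1}=\mu_k\mu_{k-1}$. In a bounded window, their black areas are therefore $O(2^{-N})$ and $O\big(((1+\sqrt5)/2)^{-N}\big)$, respectively.

The closest global results concern other methods. Barna [5] proved almost everywhere convergence of the real Newton method for polynomials whose roots are real and simple. Bedford and Frigge [6] and Garijo and Jarque [7] studied the secant method as a map of the plane. We know of no earlier global convergence theorem, or estimate of the black areas, for (1).

Our main tool is that $KT$ expands area along orbits that have not yet entered an explicit region of convergence. Deducing almost everywhere convergence from expansion of volume is the idea of Rantzer's dual Lyapunov theorem [8]. Theorem 3 uses the path-crossing argument of topological horseshoes [9]. No result from these works is needed in the proofs.

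### Basic Concepts and Notation

The seed is $s_0=(x_{-1},x_0)\in\mathbb R^2$, and the states of its orbit are $s_k=(x_{k-1},x_k)=KT^k(s_0)$. The operator commutes with $s\mapsto-s$. Any three consecutive terms $z,x,x'$ satisfy

$$x'\mp1=\frac{(x\mp1)(2z-x\mp1)}{2z},\tag{3}$$

$$x'=\frac{z^2+1-(x-z)^2}{2z},\tag{4}$$

$$|\det KT'(z,x)|=\frac{|1-x^2|}{2z^2}=\frac{|x'-x|}{|z|}.\tag{5}$$

A seed and its orbit are *regular* if no term equals $0$ or $\pm1$. On $\{z\ne0,\ x\ne\pm1\}$, the operator is an injective local diffeomorphism. Hence almost every seed is regular, and $KT^k$ is injective on the regular seeds.

A term is *inner* if its modulus is less than $1$, and *outer* if its modulus is greater than $1$. We write $g(x)=|1-x^2|/(2x^2)$. For outer $x$, the value $g(x)$ lies in $(0,1/2)$, increases with $|x|$, and

$$\frac{x'}{x}=1-g(x)\,\frac xz.\tag{6}$$

We denote by $\log$ the logarithm in base 2, and by $Q_R$ the square $[-R,R]^2$, where $R\ge2$. Positive constants $C$ may change from line to line.

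Section 2 describes the orbits, and Section 3 proves the expansion of area. Section 4 measures the black areas. Section 5 is devoted to non-convergent orbits and to examples, and Section 6 contains the conclusions.

## 2. Structure of the Orbits

Let $T_1,T_2,T_3$ consist of the states $\pm(z,x)$ that satisfy, respectively,

$$1\le x\le 2z-1;\qquad \max\{1,2z-1\}\le x\le z+0.95;\qquad |z-1|,\ |x-1|\le\tfrac14 .$$

Put $T=T_1\cup T_2\cup T_3$. Note that

$$x>1\ \text{ and }\ (z,x)\notin T\quad\Longrightarrow\quad x-z>\max\{0.95,\ z-1\}.\tag{7}$$

**Lemma 1.** *Every orbit starting in $T$ converges to a root, uniformly on $T_2\cup T_3\cup(T_1\cap\{|x|\le2\})$. The set $T_1$ is invariant, and an orbit starting in $T_1$ satisfies*

$$1\le|x_{k+1}|\le|x_k|,\qquad |x_{k+2}|\le\tfrac12\big(|x_k|+|x_k|^{-1}\big),\qquad k\ge0 .$$

**Proof.** We may assume $x>0$. On $T_3$, (3) gives $|x'-1|\le|x-1|/2$. On $T_1$, (2) and (3) give $1\le x'\le x$, so $T_1$ is invariant. The last inequality of the statement follows from (4), and it implies $x_{k+2}-1\le(x_k-1)/2$.

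Let $(z,x)\in T_2$ and $h=x-z$, so that $z>0$ and $0\le h\le0.95$. Let $a,b,c$ be the next three terms. By (2)–(4),

$$\sqrt{1-h^2}\le a\le b\le1\le c,\qquad a\ge\frac{z^2+0.0975}{2z},\qquad h':=c-b=\frac{1-b^2}{2a}.$$

We claim that $h'\le0.995\,h$. This is clear if $a=1$. Otherwise,

$$\frac{h'}{h}\le\frac{1-b^2}{2a\sqrt{1-a^2}}.$$

If $a\ge0.6$, then $b\ge a$ bounds this quotient by $2/3$. If $a\le0.6$, the denominator increases with $a$. Using $b=a+(1-a^2)/(2x)$, we obtain the following bounds.

| Range of $z$ | $x\le$ | $a\ge$ | $b\ge$ | $1-b^2\le$ | $2a\sqrt{1-a^2}\ge$ |
|---|---|---|---|---|---|
| $z\le0.4$ | $1.35$ | $0.312$ | $0.646$ | $0.583$ | $0.592$ |
| $0.4\le z\le0.5$ | $1.45$ | $0.321$ | $0.630$ | $0.604$ | $0.608$ |
| $z\ge0.5$ | $2a+0.95$ | $0.347$ | $0.600$ | $0.640$ | $0.650$ |

In the last row, we used $z\le2a$, and $b\ge0.6$ follows from $3a^2-0.5a-0.14\ge0$. The claim is proved. Therefore $(b,c)\in T_2$. Since $a,b,c$ lie within $h$ of $1$, the convergence is uniform. $\square$

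**Lemma 2.** *Let $z,x,x',x''$ be consecutive terms of a regular orbit.*

*(a) If $z$ is outer and $x$ is inner, then $|x'-x|<(1-x^2)/2$, $x'$ is inner, and $x''$ is outer with the sign of $x$.*

*(b) If $x$ is outer and $zx<0$, then $x'$ has the sign of $x$, and $|x'|>|x|$. Moreover, $|x'|-2|x|\pm1$ has the sign of $|x|-2|z|\pm1$.*

*(c) If $x$ and $x'$ are outer, $zx>0$ and $(z,x)\notin T_1$, then $xx'<0$ and $|x|>2|z|+1$.*

**Proof.** In (a), (2) gives $|x'-x|<(1-x^2)/2<1-|x|$. Hence $|x'|<1$ and $|2x-x'|<1$, and we apply (3) to $x,x',x''$. In (b), we have $|x'|=|x|+(x^2-1)/(2|z|)$, which gives all the assertions. In (c), take $x>1$. Then $x>2z-1$, so $x'<1$ by (3). Thus $x'<-1$, and (3) gives $x>2z+1$. $\square$

By (a), after the first outer term, the inner terms occur in pairs separated by runs of outer terms.

**Lemma 3.** *Let $c_1,\dots,c_m$, with $m\ge2$, be consecutive outer terms of a regular orbit, followed by an inner term. Assume that $(c_{i-1},c_i)\notin T$ for $2\le i\le m$, and put $\rho_i=c_i/c_{i-1}$ and $\sigma=|\rho_2-1|$.*

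*(a) For $2\le i\le m$, $\rho_i$ has the sign $(-1)^{m-i}$, $|c_i|>2|c_{i-1}|-1$, and $|c_i|>1.7$.*

*(b) If $m\ge4$, then $\sigma>2^{m-2}$ and $\sigma^2g(c_2)\cdots g(c_m)>\frac14(16/9)^{m-1}$.*

**Proof.** (a) By Lemma 2(b),(c), the signs of the $\rho_i$ alternate and $\rho_m>0$. The inequality $|c_i|>2|c_{i-1}|-1$ follows from (7) if $\rho_i>0$. If $\rho_i<0$, it follows from (7) for $(c_i,c_{i+1})$ and Lemma 2(b). In particular, the moduli increase.

If $\rho_2>0$, then $|c_2|>1.95$ by (7). If $\rho_2<0$, then $(c_2^2-1)/(2|c_1|)=|c_3|-|c_2|>0.95$, so $c_2^2>2.9$.

(b) First, $|c_2|>2|c_1|+1>3$. For $\rho_2>0$, this is Lemma 2(c). For $\rho_2<0$, Lemma 2(c) gives $|c_3|>2|c_2|+1$, and we apply Lemma 2(b). Therefore $g(c_i)>4/9$ for $i\ge2$.

Put $\sigma_i=|\rho_{i+1}-1|=|\rho_{i+1}|+(-1)^{m-i}$ for $1\le i<m$. By (6), $|\rho_{i+1}|>2\sigma_{i+1}$ for $i\le m-2$. Hence the numbers $\tilde\sigma_i=\sigma_i-(-1)^{m-i}/3$ satisfy $\tilde\sigma_i>2\tilde\sigma_{i+1}$. Also, $|\rho_{m-1}|>2-1/|c_{m-2}|>5/3$, so $\tilde\sigma_{m-2}>7/3$. It follows that

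$$\sigma=\sigma_1>\tfrac73\,2^{m-3}-\tfrac13\ge2^{m-2}.$$

The product in the statement then exceeds $4^{m-2}(4/9)^{m-1}$. $\square$

## 3. Expansion of Area

A *loop* is a block $a,b,c_1,\dots,c_m$ of consecutive terms of a regular orbit, preceded by an outer term and followed by an inner one, in which $a,b$ are inner and all the $c_i$ are outer. We fix $\lambda=1.0008$.

**Lemma 4.** *If none of the states $(b,c_1),(c_1,c_2),\dots,(c_{m-1},c_m)$ of a loop lies in $T$, then*

$$\Pi:=g(a)g(b)g(c_1)\cdots g(c_m)\ge\lambda^{m+2}.$$

**Proof.** We may assume $a>0$, so that $c:=c_1>1$. Put $W=g(a)g(b)g(c)$. By Lemma 2(a) and (7),

$$|b-a|<\frac{1-a^2}{2},\qquad h:=c-b=\frac{1-b^2}{2a}>0.95.\tag{8}$$

*Case $m=1$.* Here $\Pi=W$, and $b>0$ by Lemma 2(b).

If $b<1/8$, then (8) gives $a<1/2$ and $c>1+b-b^2>1+7b/8$. Thus $g(a)>3/2$, $g(b)>1/(3b^2)$ and $g(c)>b/3$, so $W>4/3$.

If $b\ge1/8$, we eliminate $a$:

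$$W=\frac{4h^2-(1-b^2)^2}{8b^2(1-b^2)}\Big(1-\frac1{(b+h)^2}\Big).$$

Both factors are positive and increasing for $h\ge0.95$. At $h=0.95$, we have $W-1=\Phi(b)/\big(8b^2(1-b^2)(b+0.95)^2\big)$, where, exactly,

$$\begin{aligned}\Phi(b)&=7b^6+13.3b^5+1.3175b^4-11.4b^3-4.805b^2+4.959b-0.254475\\&=(b-0.6)^2\big(7b^4+21.7b^3+24.8375b^2+10.593b-1.0349\big)+0.118089-0.09636\,b .\end{aligned}$$

The quartic is positive on $[1/8,1]$, so $\Phi>0.02$ there. The denominator is less than $8$. Hence $W>1.0025>\lambda^3$.

Now let $m\ge2$, with the notation of Lemma 3. By Lemma 2(b),(c), $bc_2<0$. Then (4) gives $h^2=1+b^2+2|bc_2|>1$, and so $a<1/2$. We have $g(b)=ah/b^2$ and, by (6), $g(c)=\sigma|b|/c$. Using $1/(2a)>h$ and $1/|b|>2\sigma/c$, we obtain

$$W=\frac{(1-a^2)\,h\,\sigma}{2a|b|c}>\frac34\,\frac{\sigma h^2}{|b|c}>\frac32\,\sigma\Big(|\rho_2|+\frac{\sigma}{c^2}\Big).\tag{9}$$

*Case $m=2$.* Here $c_2>0$, so $b<0$ and $h>c$. By (8), $a|b|/(1-a^2)<a/2-a^2\le1/16$. The equality in (9) gives $W>8\sigma$. By (7), $\sigma>\max\{0.95,c-1\}/c>0.48$. Since $g(c_2)>g(1.7)>0.32$, we get $\Pi>1.2$.

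*Case $m=3$.* Put $t=1/c$. By Lemma 3(a), $|\rho_2|>2-t$ and $\sigma>3-t$. Then (9) gives

$$W>\tfrac32(3-t)\big(2-t+(3-t)t^2\big)=\tfrac32\big(5+(1-t)^5+t^3(2-t)^2\big)\ge7.5 .$$

Also, $|c_2|>1.7$ and, by (7), $|c_3|>2.65$. Thus $g(c_2)g(c_3)>0.14$ and $\Pi>1.05$.

*Case $m\ge4$.* Since $\sigma>4$ and $|\rho_2|\ge\sigma-1$, (9) gives $W>\sigma^2$. By Lemma 3(b), $\Pi>\frac14(16/9)^{m-1}>\lambda^{m+2}$. $\square$

We call $k$ a *checkpoint* of a regular orbit if $k=0$, or if $k\ge1$, both coordinates of $s_k$ are inner, and $s_0,\dots,s_{k+1}\notin T$.

**Theorem 1.** *For each $R\ge2$, there is a constant $C$ such that, for every regular seed in $Q_R$ and every checkpoint $k$,*

$$J_k:=|\det (KT^k)'(s_0)|\ge C^{-1}\lambda^k .$$

**Proof.** Put $\delta=1/(12R)$. If $|x_{j-1}|\le R$, then $\big||x_j|-1\big|\le2R\,|x_{j+1}-x_j|$. Consequently,

$$|x_{j-1}|\le R\ \text{ and }\ s_{j+1}\notin T_3\quad\Longrightarrow\quad|x_{j+1}-x_j|\ge\delta.\tag{10}$$

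*Step 1: an initial run of inner terms.* Suppose that $x_{-1},\dots,x_k$ are inner and $s_1,\dots,s_k\notin T$. We show that $J_k\ge C^{-1}2^k$. For $k\le2$, this follows from (5) and (10).

If $z,x,x'$ are consecutive inner terms and $z>0$, then $x<z$ by (3) and $x'>x$ by (2). If the next term were inner too and $x>0$, the same argument would give $x'<x$. Hence $x_{j-1}x_j<0$ for $0\le j\le k-2$, and for these $j$ we have $|x_j-x_{j-1}|\ge2\sqrt{|x_{j-1}x_j|}$. For $k\ge3$, (5) and (10) now give

$$J_k=\frac{\prod_{j=1}^{k}|x_j-x_{j-1}|}{|x_{-1}x_0\cdots x_{k-2}|}\ge\frac{2^{k-2}\,|x_0\cdots x_{k-2}|\,\delta^2}{|x_{-1}x_0\cdots x_{k-2}|}\ge2^{k-2}\delta^2 .$$

*Step 2: the first run of outer terms.* Let $k\ge1$ be a checkpoint preceded by some outer term. At any such checkpoint $s_k=(a,b)$, (8) holds with $|a|$ in place of $a$, up to symmetry. Therefore

$$|x_{k-1}|<1/1.9.\tag{11}$$

Let $k_1\le k$ be the first such checkpoint. If $k_1=1$, then (5) and (11) give $J_1\ge C^{-1}$.

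Otherwise, let $q\ge0$ be the first nonnegative index with $x_q$ outer. Put $z=x_{q-1}$ and $c_i=x_{q+i-1}$, so that $c_1,\dots,c_m$ are outer and $k_1=q+m+1$. We claim that $J_q\ge C^{-1}2^qc_1^2$. For $q=0$, this holds because $|c_1|\le R$. For $q\ge1$, the terms $x_{-1},\dots,x_{q-1}$ are inner, and

$$J_q=J_{q-1}\,\frac{2(c_1-z)^2}{1-z^2},\qquad |c_1-z|\ge\max\{\delta,|c_1|-1\}\ge C^{-1}|c_1| .$$

Thus the claim follows from Step 1.

Put $\sigma=|c_2/c_1-1|$. By (6), $(c_1/z)^2g(c_1)=\sigma^2/g(c_1)\ge2\sigma^2$. Therefore,

$$J_{k_1}=J_q\,\frac{1-x_{k_1-1}^2}{2z^2}\prod_{i=1}^m g(c_i)\ge C^{-1}2^q\,\sigma^2\prod_{i=2}^mg(c_i).$$

If $m\ge4$, we apply Lemma 3(b). If $m\le3$, the last product is bounded below by Lemma 3(a). So is $\sigma$, because $|c_2-c_1|\ge\max\{\delta,(c_1^2-1)/(2R)\}$. In both cases, $J_{k_1}\ge C^{-1}\lambda^{k_1}$.

*Step 3: the loops.* The terms $x_{k_1-1},\dots,x_{k-2}$ split into loops. By (5), (11) and Lemma 4,

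$$\frac{J_k}{J_{k_1}}=\frac{1-x_{k-1}^2}{1-x_{k_1-1}^2}\prod_{j=k_1-1}^{k-2}g(x_j)\ge\tfrac12\lambda^{k-k_1}.\qquad\square$$

## 4. Size of the Black Areas

Put $\beta=\log(3/2)$. Let $L_n=\sqrt{2\beta n}$ for $n\ge0$, and $L_n=0$ for $n<0$. The variables $d_j=\frac32\,x_j/x_{j-1}-1$ satisfy

$$d_{j+1}=-\frac{d_j}{2}+\frac{3}{4x_{j-1}x_j},\qquad x_n=x_0\Big(\frac23\Big)^n\prod_{j=1}^n(1+d_j).\tag{12}$$

Thus, a large ratio of consecutive terms is only halved at each step, and the orbit keeps growing meanwhile. The growth is measured by the elementary sum

$$\sum_{i\ge0}\max\{\ell-i,0\}=\tfrac12\big(\ell+\tfrac12\big)^2+O(1),\qquad \ell\ge0.\tag{13}$$

### 4.1. Upper Estimates

For $n\ge1$, let $Y_n$ be the set of regular seeds in $Q_R$ for which there is $j\ge n$ with $x_1,\dots,x_j$ outer and $|x_j|\ge2$. For $n\le0$, put $Y_n=Q_R$.

**Lemma 5.** *For fixed $R$, we have $Y_n\subset\{(z,x):|zx|\le C2^{-L_n}\}$ for all $n$. As $n\to\infty$,*

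$$\operatorname{area}(Y_n)\le\tfrac{3}{\sqrt2}\,2^{-L_n}\big(L_n+O(1)\big).$$

**Proof.** Let $x_1,\dots,x_j$ be outer, with $|x_j|\ge2$. We first show that $\sum_{i=1}^j1/|x_i|$ is bounded by an absolute constant.

Let $p$ be the first index in $[2,j]$ with $|x_p|\le2|x_{p-1}|-1$, and put $p=j+1$ if there is none. For $2\le i<p$, we have $|x_i|-1>2(|x_{i-1}|-1)$. If $p\ge5$, one of $s_2,s_3$ has coordinates of equal sign, so $|x_3|>3$ by Lemma 2(c). Hence the sum over $i<p$ is bounded.

If $p\le j$, then $s_{p+1}\in T_1$, by Lemma 1 or Lemma 2(b). For $p<i\le j$, Lemma 1 gives $|x_i|\ge2$ and $|x_{i+2}|\le\frac58|x_i|$. Hence the rest of the sum is bounded too.

Write the seed as $(z,x)$, and put $t=\frac32|x_1/x|=|1+d_1|$. By (6), $|d_2|\le(1+t)/2$. By (12) and the bound just proved, $|d_i|\le2^{1-i}t+\epsilon_i$ for $2\le i\le j$, where $\epsilon_i\ge0$ and $\sum\epsilon_i\le C$. Therefore,

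$$2\le|x_j|\le C\,|x|\,2^{-\beta j}\prod_{i\ge0}(1+2^{-i}t).$$

Let the seed lie in $Y_n$ with $n$ large, and put $L=L_n$ and $\xi=-\log|x|\ge-\log R$. The last inequality forces $t\ge1$, and (13) gives

$$\big(\log t+\tfrac12\big)^2\ge L^2+2\xi-C .$$

If $|x|\ge2^{-L}$, then $\xi\le L$, and so $\log t\ge L-\frac12+\xi/L-O(1/L)$. Since $t\le\frac32+3|1-x^2|/(4|zx|)$, we conclude that

$$|z|\le\big(1+O(1/L)\big)\,\tfrac{3\sqrt2}{4}\,2^{-L}\,|1-x^2|\,|x|^{1/L-1}.\tag{14}$$

This proves the inclusion, which is trivial for bounded $n$ and for $|x|<2^{-L}$. The strip $|x|<2^{-L}$ has area $4R\,2^{-L}$ in $Q_R$. The area estimate follows by integrating (14) over the four quadrants, because

$$\int_{2^{-L}}^R|1-x^2|\,x^{1/L-1}\,dx=\frac L2+O(1).\qquad\square$$

The factor $L_n$ in this estimate comes from seeds close to the origin. The next lemma shows that orbits need many steps to return there.

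**Lemma 6.** *Let $s_0\in Q_R$ be regular, and let $x_{k-1},x_k$ be inner, with $k\ge1$. Then*

$$\max\{|x_{k-1}|,|x_k|\}\ge\eta_k:=6^{-k^2-1}/R .$$

**Proof.** Let $\eta$ be this maximum. We may assume $\eta\le1/2$. By (2), $|x_{k-2}|\ge3/(16\eta)$, so it suffices to prove that $|x_{k-2}|\le6^{k^2}R$.

Suppose $|x_{k-2}|>R$, and let $j<k-2$ be the last index with $|x_j|\le R$. Put $r_i=|x_i/x_{i-1}|$. Then $r_{k-1}<1$, and (6) gives $r_i\le3(1+r_{i+1})$ for $j<i\le k-2$. Hence each of these ratios is at most $6^k$, and there are at most $k$ of them. $\square$

### 4.2. Lower Estimate

**Lemma 7.** *Let $U$ be a neighbourhood of the origin, and put $L=L_N$. As $N\to\infty$, the seeds in $U$ with $|x_j|\ge2$ for $1\le j\le N$ cover an area of at least $\frac3{\sqrt2}\,2^{-L}\big(L-O(\log L)\big)$.*

**Proof.** Put $\xi=-\log|x|$ and $u=3/(4|zx|)$. Consider the seeds $(z,x)$ that satisfy:

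(i) $L^72^{-L}\le|x|\le1/L$;

(ii) $L-\frac12+(\xi+6\log L)/L\le\log u\le2L$;

(iii) $|1-2^{-i}u|\ge2/L$ for every integer $i$.

The first inequality in (ii) is equivalent to

$$|z|\le z_0(x):=\tfrac{3\sqrt2}{4}\,2^{-L}|x|^{1/L-1}L^{-6/L}.$$

For large $N$, it follows that $|z|\le L^{-6}$, so these seeds lie in $U$. For fixed $x$, the second inequality in (ii) removes a fraction $O(2^{-L})$ of the interval $|z|\le z_0(x)$. Condition (iii) removes a fraction $O(1/L)$, since it excludes intervals of relative length $O(1/L)$ around a geometric sequence. Integrating $z_0$ over (i) gives the stated area.

It remains to bound the orbit from below. We have $x_1=(2z)^{-1}(1+O(L^{-2}))$ and, by (6), $D:=2|d_2|=u\,(1+O(L^{-2}))$. Put $\theta_j=2^{1-j}D$. By (iii), $|1-\theta_j|\ge1/L$ for all $j$. Define

$$y_n=|x_1|\prod_{j=2}^n\tfrac23|1-\theta_j|,\qquad Z_n=|x_1|\prod_{j=2}^n\tfrac23\max\{1,\theta_j\}.$$

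At most two of the $\theta_j$ lie in $(1/2,2)$. The other factors of $y_n/Z_n$ have product at least $\prod_{i\ge1}(1-2^{-i})^2$. Hence $y_n\ge C^{-1}L^{-2}Z_n$.

We have $Z_1\ge L^5$. Also, $\log|x_1|=\log D-\xi+O(1)$, and $\log D<N-1$ for large $N$. Thus (13) and (ii) give

$$\log Z_N=-\xi-\tfrac12L^2+\tfrac12\big(\log D+\tfrac12\big)^2+O(1)\ge6\log L-O(1).$$

The sequence $\log Z_n$ is concave, so $Z_n\ge L^5$ for $1\le n\le N$. Consequently, $y_n\ge2L^2$ in this range.

Finally, we prove by induction that $|x_n|\ge y_n/2$ for $1\le n\le N$. If this holds for all smaller indices, then those terms have modulus at least $L^2$. By (12), $|d_j-(-\frac12)^{j-2}d_2|\le2L^{-4}$ for $2\le j\le n$. Therefore $|1+d_j|\ge|1-\theta_j|\,(1-2L^{-3})$. Since $N\le L^2$, we obtain

$$|x_n|\ge y_n(1-2L^{-3})^N\ge y_n/2.\qquad\square$$

### 4.3. The Asymptotic Formula

Given a window $Q$ and a tolerance $\varepsilon$, we consider two sets of regular seeds in $Q$.

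- $B_N$ consists of the seeds for which none of $x_1,\dots,x_N$ is at distance less than $\varepsilon$ from a root.
- $B_N^*$ consists of the seeds for which there is no root $\zeta$ with $|x_k-\zeta|<\varepsilon$ for all $k\ge N$.

Then $B_N\subset B_N^*$. The first set is the one painted black. The second also accounts for orbits that approach a root and then leave it.

**Theorem 2.** *Let $Q\subset\mathbb R^2$ be a bounded measurable set containing a neighbourhood of the origin, and let $0<\varepsilon<1$. As $N\to\infty$, the areas of $B_N$ and $B_N^*$ are both equal to*

$$3\sqrt{\beta N}\;2^{-\sqrt{2\beta N}}\Big(1+O\Big(\frac{\log N}{\sqrt N}\Big)\Big),\qquad\beta=\log_2\tfrac32,$$

*where the implied constant depends on $Q$ and $\varepsilon$.*

**Proof.** Since $\frac3{\sqrt2}L_N=3\sqrt{\beta N}$, Lemma 7 gives the lower bound for $B_N$. We prove the upper bound for $B_N^*$.

Choose $R$ with $Q\subset Q_R$. By Lemma 1, there is $K$ such that every orbit starting in $T_2\cup T_3\cup(T_1\cap\{|x|\le2\})$ stays at distance less than $\varepsilon$ from its limit from index $K$ on. Let $s_0\in B_N^*$, and let $k$ be its last checkpoint not exceeding $N$. We claim that

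$$s_k\in Y_{N-K-5-k}.\tag{15}$$

Put $n=N-K-2$. We may assume $k\le n-4$, since otherwise (15) only says that $s_k\in Q_R$.

Suppose that $x_j$ is inner for some $j$ with $k<j\le n$. By Lemma 2(a), $s_i$ has two inner coordinates for $i=j$ or $i=j+1$. As $i$ is not a checkpoint, $s_\tau\in T$ for some $\tau\le i+1\le N-K$. This state is not in $T_1$, because then $|x_i|\ge1$ by Lemma 1. Hence it lies in $T_2\cup T_3$, which contradicts $s_0\in B_N^*$. So $x_{k+1},\dots,x_n$ are outer.

By Lemma 2(b), one of $s_{n-2},s_{n-1}$ has coordinates of equal sign. If it is not in $T_1$, its second coordinate has modulus greater than $3$, by Lemma 2(c). If it is in $T_1$, that modulus is greater than $2$, by the choice of $K$. This proves (15).

The seeds with $k=0$ lie in $Y_{N-K-5}$. Since $L_{N-K-5}=L_N-O(1/L_N)$, Lemma 5 bounds their area by $\frac3{\sqrt2}2^{-L_N}(L_N+O(1))$.

Now fix $k\ge1$. The map $KT^k$ is injective on the seeds whose last checkpoint up to $N$ is $k$. By (15) and Lemmas 5 and 6, it sends them into

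$$\big\{(z,x)\in Q_R:\ |zx|\le C\,2^{-L_{N-K-5-k}}\big\}\setminus(-\eta_k,\eta_k)^2 .$$

This set has area at most $C\,2^{-L_{N-K-5-k}}\ln(R/\eta_k)$, and $L_{N-K-5-k}\ge L_N-L_{k+K+5}$. By Theorem 1 and a change of variables, all the values $k\ge1$ together contribute at most

$$C\,2^{-L_N}\sum_{k\ge1}\lambda^{-k}\,k^2\,2^{\sqrt{2\beta(k+K+5)}}=O(2^{-L_N}).\qquad\square$$

**Corollary 1.** *For a real quadratic with two distinct real roots, method (1) converges to a root from almost every pair of real seeds. In particular, its operator has no attracting cycle in $\mathbb R^2$ other than the two roots.*

**Proof.** It suffices to consider $x^2-1$. Take $\varepsilon=1/4$ and $Q=Q_R$. A regular seed whose orbit does not converge to a root never reaches $T_3$, so it lies in $B_N^*$ for every $N$. By Theorem 2, such seeds form a null set, and $R$ is arbitrary. The basin of another attracting cycle would have positive area. $\square$

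## 5. Exceptional Orbits and Examples

The null set of Corollary 1 contains orbits with an arbitrarily prescribed pattern of oscillation, even when the two seeds are equal.

**Theorem 3.** *Let $m_1,m_2,\dots$ be any sequence of odd integers greater than $1$. There is $x\in(0,1)$ such that the orbit of $(x,x)$ consists of two inner terms, then $m_1$ outer terms, then two inner terms, then $m_2$ outer terms, and so on. This orbit does not converge, and it is unbounded if the $m_i$ are unbounded.*

**Proof.** Call a continuous path $(a(t),b(t))$, $t_0\le t\le t_1$, *crossing* if

- $a(t_0)=0$ and $b(t_0)\le1/2$;
- $0<a\le b<1$ on $(t_0,t_1)$;
- $a(t_1)=b(t_1)=1$.

The diagonal from $(0,0)$ to $(1,1)$ is crossing. Given a crossing path and an odd $m\ge3$, let $c_1(t),c_2(t),\dots$ be the terms following $a(t),b(t)$.

As $t\to t_0$, both $c_1$ and $c_1/b$ tend to $+\infty$. By (6), every $|c_i|$ tends to infinity, and $c_{i+1}/c_i\to-\infty$ for odd $i$.

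Let $(t_0,\tau)$ be the largest initial interval on which $c_1,\dots,c_m$ are outer. They are continuous and have constant signs on $(t_0,\tau]$. Since $c_2\le-1$ there and $c_2(t_1)=1$, we have $\tau<t_1$.

Let $\omega$ be the sign of $c_m$. At $t=\tau$, some $c_i$ with $i\le m$ is a root, so $c_{m+1}=c_m=\omega$. On the other hand, $\omega c_{m+1}\to-\infty$ as $t\to t_0$. Hence there is a compact subinterval of $(t_0,\tau]$ on which $a'=\omega c_{m+1}$ runs from $0$ to $1$, with $0<a'<1$ in its interior. On this subinterval,

$$\omega c_{m+2}=a'+\frac{1-a'^2}{2|c_m|},$$

so $\omega(c_{m+1},c_{m+2})$ is again a crossing path.

Starting from the diagonal and using $m_1,m_2,\dots$ in turn, we obtain nested compact intervals, each contained in the interior of the previous one. A common point has the required pattern.

Each outer run contains terms of both signs, so the orbit does not converge. It therefore avoids $T$. If the $m_i$ are unbounded, so is the orbit, by Lemma 3(b). $\square$

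**Example 1.** The seed $(0.01,\,0.5)$ illustrates the mechanism behind the black areas. From $x_4$ on, the values are rounded.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $x_k$ | $38$ | $-1405$ | $-27379$ | $2.4\times10^5$ | $1.3\times10^6$ | $-2.2\times10^6$ | $-4.0\times10^6$ |

The state $(x_6,x_7)$ lies in $T_1$. From there, the orbit tends monotonically to $-1$, losing about a third of its size per step during most of the descent.

**Example 2.** Divide the three roots of $y^3-19y^2+95y-133$ by $\sqrt{57}$. In increasing order, they form a 3-cycle, approximately $(0.32,\,0.60,\,1.59)$. Indeed, the cyclic predecessor of a root $y$ is $(y^2-16y+57)/2$, and (2) follows by substitution. This cycle is a loop with $m=1$ and $\Pi=8/7$. So Lemma 4 cannot hold with any $\lambda>(8/7)^{1/3}\approx1.046$, which explains the narrow margins in its proof.

## 6. Conclusions

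For real seeds and $f(x)=x^2-1$, the black areas of the Kurchatov-type method shrink to measure zero as the number of iterations grows, although uncountably many orbits never converge. Their measure follows a stretched exponential law with explicit constants. The two constants have a direct meaning: a large ratio of consecutive iterates is divided by $2$ at each step, and large iterates then decay by the factor $2/3$.

The change of divided difference made in [1] thus has a global cost, in addition to the lower order of convergence. On this polynomial, it replaces the exponentially small black areas of Kurchatov's method by areas that decay more slowly than any exponential.

The formula is asymptotic, and we make no claim about its accuracy at the value $N=40$ used in [1]. Our proofs do not cover complex seeds, polynomials of higher degree, or the matrix version of the scheme. In particular, we do not know whether $KT$ has attracting cycles in $\mathbb C^2$ other than the roots.
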